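# Semi-concave functions of Wiener–Poisson semimartingales: a drift formula under a sharp rank condition, with applications to reflected BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We work in the filtration generated by a Brownian motion and a Poisson random measure with an arbitrary Lévy measure. Let $X$ be a semimartingale in $\mathbb R^n$ with a square-integrable martingale part and a continuous finite variation part of integrable variation, and let $g$ be convex and Lipschitz. We prove that, at almost every time at which the Brownian coefficient of $X$ vanishes, the absolutely continuous drift of $g(X)$ consists of the first-order and jump terms of Itô's formula, evaluated at any subgradient. This is false in general filtrations.

For a Lipschitz function that is semi-concave in $(t,x)$, we deduce that the drift is a minimum over the parabolic superdifferential wherever the diffusion matrix is zero or invertible. This formula can fail at every intermediate rank.

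With no rank condition, we determine the density of the reflecting process of a reflected BSDE with jumps whose obstacle is a semimartingale of the above class. In particular, the undetermined factor in the formula of El Karoui et al. equals one. Finally, for reflected recursive control problems with bounded coefficients that satisfy the rank condition, we compute the excess cost of every control, assuming that the value function is Lipschitz and semi-concave away from the terminal time.

**Keywords.** RBSDE with jumps; Itô's formula; semi-concavity; local time; optimal transport; stochastic verification theorem.

**AMS Mathematics subject classification.** 60H05; 60H10; 60J55; 93E20; 49Q22

## 1 Introduction

Reflected backward stochastic differential equations (RBSDEs) were introduced by El Karoui et al. [7] and extended to Wiener–Poisson filtrations in [12, 9]. Liu and Wei [20] use them as recursive costs for controlled jump diffusions. Following [4, 16], they study the semi-concavity of the value function $W$, and they derive a verification theorem in the line of [30, 10]; see also [25]. Such theorems rest on a one-sided substitute for Itô's formula: each element of the parabolic superdifferential of $W$ bounds the drift of $W(s,X_s)$ from above.

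The general description of the reflecting process $A$ is also one-sided. For an upper obstacle $S$ that is a Brownian Itô process with drift $\beta^S$, Proposition 4.2 of [7] gives
$$dA_s=\alpha_s\mathbf 1_{\{Y_s=S_s\}}(f_s+\beta^S_s)^+ds,\qquad 0\le\alpha_s\le1. \tag{1.1}$$
The factor $\alpha$ is left undetermined because of a local time term, studied by Jacka [14]. Exact versions of (1.1), known as early exercise premium formulas, have been obtained by analytic methods in particular Markovian models, see [19, 17].

Both gaps have the same origin. By Meyer's theorem [23], a convex function of a semimartingale is a semimartingale. The second-order term is then only known as an increasing process [3, 5], and explicit formulas require ellipticity [18] or piecewise smoothness [29]. This increasing process may grow at a positive rate at times when the diffusion coefficient is zero. Sticky Brownian motion is the basic example. Its equation has no strong solution [2, 8], and Warren [28] showed that the associated filtration is not Brownian.

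We prove that this phenomenon never occurs on the Wiener–Poisson space. The semimartingales considered are those of Definition 2.1. They need not be Markovian, their coefficients $(b,\sigma,\gamma)$ are only predictable, and the Lévy measure $\nu$ is arbitrary. "Drift" always means the density of the absolutely continuous part of the finite variation term.

The first and main result is Theorem 3.1. For a Lipschitz convex $g$ on $\mathbb R^n$, the drift of $g(X)$ equals
$$p\cdot b_s+\int_E\big[g(X_s+\gamma_s(e))-g(X_s)-p\cdot\gamma_s(e)\big]\nu(de)$$
almost everywhere on $\{\sigma=0\}$, for every subgradient $p$ of $g$ at $X_s$. It follows that two semimartingales have the same drift, net of jump compensators, almost everywhere on the set where they coincide.

Secondly, for a Lipschitz function that is semi-concave in $(t,x)$, we determine at which ranks the superdifferential bound is always attained. It is attained where $\sigma\sigma^\top$ is zero or invertible (Theorem 4.1), which covers all scalar processes and all pure jump processes of our class. At each intermediate rank it can fail (Example 4.2). There we obtain a formula only for piecewise smooth functions. We do not identify the singular part of the finite variation term.

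Thirdly, with no rank condition, Theorem 5.1 gives the density of the reflecting process for every obstacle of our class. In particular, one can take $\alpha\equiv1$ in (1.1). Theorem 5.2 turns the verification inequality into an identity for every control. It assumes bounded coefficients, the rank condition, and the regularity of $W$ studied in [20].

The idea of resampling a small part of the noise comes from Tsirelson [26] and Warren [28]. We measure the effect of resampling by the maximal correlation with the uniform law on a ball (see [6] for this functional). The new step is an Alexandrov-type contact set estimate. It shows that a martingale step which increases any Lipschitz convex function, on a set of substantial probability, also increases the maximal correlation proportionally. An extra drift would therefore keep $X$ sensitive to arbitrarily small resamplings, which is impossible for a functional of the noise.

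Section 2 contains notation and known facts. Section 3 proves the main theorem. Section 4 treats semi-concave functions and gives the counterexamples. Section 5 is devoted to RBSDEs and verification.

## 2 Preliminaries

Fix $T>0$ and $E=\mathbb R^l\setminus\{0\}$, and let $\nu$ satisfy $\int_E(1\wedge|e|^2)\nu(de)<\infty$. Let $B$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with intensity $ds\,\nu(de)$, and let $\tilde N$ be its compensated version. Our standing assumption is the following.

**(F)** $\mathbb F=(\mathcal F_s)$ is the augmented filtration generated by $B$, $N$ and a $\sigma$-field $\mathcal F_0$ independent of them.

This covers the space used in [20]. It is preserved if we restart at a time $t_0$ and condition on an event in $\mathcal F_{t_0}$.

Put $m=ds\otimes\mathbb P$. For processes, "a.e." refers to $m$. A *rectangle* is a set $(t_0,t_1]\times G$ with $G\in\mathcal F_{t_0}$, and an *elementary set* is a finite disjoint union of rectangles. Elementary sets form an algebra that generates the predictable $\sigma$-field on $(0,T]\times\Omega$. Hence they approximate every predictable set in any finite measure.

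We write $E_j=\{|e|>1/j\}$, and $\chi_\varepsilon$ for the centered Gaussian density with covariance $\varepsilon I$. The space $C_b^2$ consists of the $C^2$ functions with bounded first and second derivatives. A function $W$ is semi-concave with constant $C_W\ge0$ if $W-C_W|\cdot|^2$ is concave.

### 2.1 A class of semimartingales

**Definition 2.1.** $\mathbb I^n$ is the class of $\mathbb R^n$-valued processes
$$X_s=X_0+F_s+\int_0^s\sigma_r\,dB_r+\int_0^s\!\!\int_E\gamma_r(e)\,\tilde N(dr,de).$$
Here $X_0$ is integrable and $\mathcal F_0$-measurable, and $F$ is continuous and adapted, with $F_0=0$ and integrable total variation. The processes $\sigma,\gamma$ are predictable, with $\mathbb E\int_0^T(|\sigma_s|^2+\|\gamma_s\|^2_{L^2(\nu)})ds<\infty$.

By [15, Proposition I.3.13], $dF=b\,ds+dF^\perp$, where $b$ is predictable and $dF^\perp$ is carried by a predictable $m$-null set. We call $b$ the *drift* and $(b,\sigma,\gamma)$ the *coefficients* of $X$. Since $X_s=X_{s-}$ a.e., we do not distinguish them in a.e. statements.

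We use Meyer's theorem in the following form; compare [3, 5].

**Lemma 2.1.** *Let $X\in\mathbb I^n$ and let $W$ be Lipschitz and semi-concave on $\mathbb R^n$. Then $p^*(x)=\lim_{\varepsilon\to0}\nabla(W*\chi_\varepsilon)(x)$ exists for every $x$, and $W(X)\in\mathbb I^1$. Its Brownian and jump coefficients are $\sigma_s^\top p^*(X_{s-})$ and $W(X_{s-}+\gamma_s(e))-W(X_{s-})$. Its finite variation part is*
$$\int_0^s p^*(X_{r-})\cdot dF_r+C_W\int_0^s\big(|\sigma_r|^2+\|\gamma_r\|^2_{L^2(\nu)}\big)dr-C_s,$$
*where $C$ is continuous, nondecreasing and integrable.*

*Proof.* Let $\mathcal N$ be a standard Gaussian vector. Since $W$ has directional derivatives,
$$\nabla(W*\chi_\varepsilon)(x)=\varepsilon^{-1/2}\,\mathbb E\big[\mathcal N\,(W(x+\sqrt\varepsilon\mathcal N)-W(x))\big]\longrightarrow\mathbb E[\mathcal N\,W'(x;\mathcal N)].$$
Apply Itô's formula to $(W*\chi_\varepsilon)(X)$. The second-order and nonlocal $ds$-terms add up to at most $C_W(|\sigma|^2+\|\gamma\|^2_{L^2(\nu)})ds$. All other terms converge in $L^1$, uniformly in time, by dominated convergence and Doob's inequality. The remaining term therefore converges in the same sense, and its limit has the stated form. ∎

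### 2.2 Optimal transport and convex functions

Let $\lambda$ be the uniform law on the open unit ball $\mathbb B\subset\mathbb R^n$. For a probability measure $\mu$ with finite first moment, put
$$\mathsf M(\mu)=\max\{\mathbb E[\xi\cdot\Xi]:\ \xi\sim\mu,\ \Xi\sim\lambda\}.$$
Since $\lambda$ is centered and $|\Xi|\le1$, the functional $\mathsf M$ is nonnegative, translation invariant and zero on Dirac masses. It is also 1-Lipschitz for the Wasserstein-1 distance.

By the Brenier–McCann theorem [21], there is a convex $\psi$ on $\mathbb B$ whose gradient pushes $\lambda$ to $\mu$. Define
$$\varphi_\mu(x)=\sup_{z\in\mathbb B}\{x\cdot z-\psi(z)\}.$$
This function is convex and 1-Lipschitz, and $\varphi_\mu(x)/|x|\to1$ as $|x|\to\infty$. Its Monge–Ampère measure $O\mapsto|\partial\varphi_\mu(O)|$ equals $|\mathbb B|\mu$. Moreover, $\varphi_\mu(x)+\psi(z)\ge x\cdot z$, with equality at $x=\nabla\psi(z)$. Hence, for every $\mu'$ with finite first moment,
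$$\mathsf M(\mu)-\mathsf M(\mu')\ge\int\varphi_\mu\,d(\mu-\mu'). \tag{2.1}$$

We also use the following known facts.

- **(K1)** If convex functions converge locally uniformly, their Monge–Ampère measures converge vaguely [11, Section 1.2].
- **(K2)** If $\mu$ has a density $\rho$, the Alexandrov Hessian of $\varphi_\mu$ satisfies $\det D^2\varphi_\mu=|\mathbb B|\rho$ almost everywhere [22, Theorem 4.4].
- **(K3)** An optimal coupling for $\mathsf M(\mu)$ can be chosen measurably in $\mu$. This is [27, Corollary 5.22] for the cost $|x|-x\cdot z$.
- **(K4)** A semi-concave function has a second-order Taylor expansion almost everywhere (Alexandrov). Outside a set of arbitrarily small measure in a given ball, it coincides with a $C^2$ function [1].

## 3 Convex functions where the Brownian coefficient vanishes

**Theorem 3.1.** *Assume (F). Let $X\in\mathbb I^n$ have coefficients $(b,\sigma,\gamma)$, let $g$ be convex and Lipschitz, and let $\beta$ be the drift of $g(X)$. Then a.e. on $\{\sigma=0\}$, for every $p\in\partial g(X_s)$,*
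$$\beta_s=p\cdot b_s+\int_E\big[g(X_s+\gamma_s(e))-g(X_s)-p\cdot\gamma_s(e)\big]\nu(de). \tag{3.1}$$
*In particular, the integral is finite.*

The proof is given in Subsection 3.3, after three lemmas.

### 3.1 A transport inequality

**Lemma 3.1.** *Let $g$ be convex and 1-Lipschitz, and let $\theta\in(0,1)$. There is a Borel set $\Sigma$ with $\mu(\Sigma)\ge(1-\theta)^n$ such that $\varphi_\mu-\theta g$ has a global supporting hyperplane from below at every point of $\Sigma$.*

*Proof.* Put $\varphi_\varepsilon=\varphi_\mu*\chi_\varepsilon$ and $g_\varepsilon=g*\chi_\varepsilon$, with $\varphi_0=\varphi_\mu$ and $g_0=g$. Fix $0<r<1-\theta$. For $0\le\varepsilon\le1$, let $\Sigma_\varepsilon$ be the set of points that minimize
$$x\mapsto\varphi_\varepsilon(x)-\theta g_\varepsilon(x)-z\cdot x$$
for some $|z|\le r$. These functions are uniformly coercive, so the sets $\Sigma_\varepsilon$ are compact and uniformly bounded. By uniform convergence, every neighbourhood of $\Sigma_0$ contains $\Sigma_\varepsilon$ for small $\varepsilon$.

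For $\varepsilon>0$, the gradient of $\varphi_\varepsilon-\theta g_\varepsilon$ maps $\Sigma_\varepsilon$ onto the closed ball of radius $r$. On $\Sigma_\varepsilon$ we have $0\le D^2(\varphi_\varepsilon-\theta g_\varepsilon)\le D^2\varphi_\varepsilon$. The area formula gives
$$r^n|\mathbb B|\le\int_{\Sigma_\varepsilon}\det D^2(\varphi_\varepsilon-\theta g_\varepsilon)\,dx\le\int_{\Sigma_\varepsilon}\det D^2\varphi_\varepsilon\,dx .$$
By (K1), every compact neighbourhood of $\Sigma_0$ has $\mu$-measure at least $r^n$. Hence $\mu(\Sigma_0)\ge r^n$. Let $\Sigma$ be the increasing union of these sets as $r\uparrow1-\theta$. ∎

For a $\sigma$-field $\mathcal G$ and an integrable random vector $\xi$, put
$$\mathsf M_{\mathcal G}(\xi)=\mathbb E\big[\mathsf M(\mathrm{Law}(\xi\mid\mathcal G))\big].$$

**Lemma 3.2.** *(i) For every integrable $\mathcal G$-measurable vector $\zeta$,*
$$|\mathsf M_{\mathcal G}(\xi)-\mathsf M_{\mathcal G}(\xi')|\le\mathbb E|\xi-\xi'-\zeta|.$$

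*(ii) Let $\mathcal H$ be a $\sigma$-field such that $\mathbb E[\zeta\mid\mathcal G]$ is $\mathcal H$-measurable for every bounded $\mathcal H$-measurable $\zeta$. Then $\mathsf M_{\mathcal G}(\xi)\ge\mathsf M_{\mathcal G}(\mathbb E[\xi\mid\mathcal H])$.*

*(iii) Let $\mathcal K\supset\mathcal G$ and let $g$ be convex and 1-Lipschitz. Put $\xi_0=\mathbb E[\xi\mid\mathcal K]$ and $D=\mathbb E[g(\xi)\mid\mathcal K]-g(\xi_0)$. Then, for every $a>0$,*
$$\mathsf M_{\mathcal G}(\xi)-\mathsf M_{\mathcal G}(\xi_0)\ge\frac a{16n}\,\mathbb P(D>a)^2 .$$

*Proof.* (i) This follows from the translation invariance and the Lipschitz property of $\mathsf M$.

(ii) Put $\xi_0=\mathbb E[\xi\mid\mathcal H]$ and $\mu=\mathrm{Law}(\xi_0\mid\mathcal G)$. By assumption, $\mu$ is $\mathcal H$-measurable. Adjoin an independent uniform variable $\vartheta$. By (K3) and disintegration, there is a measurable function $\Xi$ of $(\mu,\xi_0,\vartheta)$ such that, given $\mathcal G$, the pair $(\xi_0,\Xi)$ is an optimal coupling of $\mu$ and $\lambda$.

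Given $\mathcal G$, the pair $(\xi,\Xi)$ is a coupling of $\mathrm{Law}(\xi\mid\mathcal G)$ and $\lambda$. Since $\Xi$ is $\mathcal H\vee\sigma(\vartheta)$-measurable,
$$\mathsf M_{\mathcal G}(\xi)\ge\mathbb E[\xi\cdot\Xi]=\mathbb E[\xi_0\cdot\Xi]=\mathsf M_{\mathcal G}(\xi_0).$$

(iii) Under almost every conditional law of $(\xi_0,D,\xi)$ given $\mathcal G$, we have
$$\mathbb E[\xi\mid\xi_0,D]=\xi_0,\qquad \mathbb E[g(\xi)\mid\xi_0,D]=g(\xi_0)+D. \tag{3.2}$$
Also $\mathbb E[\mathbb P(D>a\mid\mathcal G)^2]\ge\mathbb P(D>a)^2$. It therefore suffices to treat a trivial $\mathcal G$, using only (3.2).

Let $\mu_0,\mu_1$ be the laws of $\xi_0,\xi$, and let $\mu=(\mu_0+\mu_1)/2$. By (2.1) and Jensen's inequality,
$$\mathsf M(\mu_1)-\mathsf M(\mu)\ge\tfrac12\mathbb E[\varphi_{\mu_1}(\xi)-\varphi_{\mu_1}(\xi_0)]\ge0,\qquad
\mathsf M(\mu)-\mathsf M(\mu_0)\ge\tfrac12\mathbb E[\varphi_\mu(\xi)-\varphi_\mu(\xi_0)].$$
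Take $\Sigma$ from Lemma 3.1. The conditional expectation of $\varphi_\mu(\xi)-\varphi_\mu(\xi_0)$ given $(\xi_0,D)$ is nonnegative. On $\{\xi_0\in\Sigma\}$ it is at least $\theta D$, by (3.2) and the supporting hyperplane.Since $\mu_0\le2\mu$, we have $\mathbb P(\xi_0\notin\Sigma)\le2n\theta$. Thus
$$\mathsf M(\mu_1)-\mathsf M(\mu_0)\ge\frac{\theta a}2\big(\mathbb P(D>a)-2n\theta\big).$$
Choose $\theta=\mathbb P(D>a)/(4n)$, or let $\theta\to0$ if this probability is zero. ∎

### 3.2 Splitting the noise

Let $X$ be as in Theorem 3.1. Adjoin an independent $d$-dimensional Brownian motion $B'$, and put $\mathcal H_s=\mathcal F_s\vee\sigma(B'_r:r\le s)$. Given an elementary set $K$ and an integer $j\ge1$, define
$$\Lambda=K\cap\{\sigma\ne0\},\qquad d\bar B=\mathbf 1_{\Lambda^c}dB+\mathbf 1_\Lambda dB',\qquad d\hat B=\mathbf 1_\Lambda dB+\mathbf 1_{\Lambda^c}dB'.$$
By Lévy's theorem, $(\bar B,\hat B)$ is a $2d$-dimensional $(\mathcal H_s)$-Brownian motion. By [13, Theorem II.6.3], the increments after time $s$ of $\bar B$, $\hat B$, $N|_{E_j}$ and $N|_{E\setminus E_j}$ are independent of each other and of $\mathcal H_s$. Set
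$$\mathcal G=\mathcal G(K,j)=\mathcal F_0\vee\sigma(\bar B,N|_{E_j}),\qquad \mathcal K_s=\mathcal H_s\vee\mathcal G,$$
where the entire paths on $[0,T]$ are used and all $\sigma$-fields are completed. This independence has two consequences.

- The pair $(\mathcal G,\mathcal H_s)$ satisfies the assumption of Lemma 3.2(ii).
- Stochastic integrals of square-integrable $(\mathcal H_s)$-predictable integrands against $\hat B$ and $\tilde N|_{E\setminus E_j}$ are $(\mathcal K_s)$-martingales.

Conditional expectations are taken jointly measurable in $(s,\omega)$.

**Lemma 3.3.** *(i) Let $Y\in\mathbb I^k$ have coefficients $(\beta,Z,V)$, with $Z=0$ on $\{\sigma=0\}$. Then, as $\delta\downarrow0$,*
$$\delta^{-1}\big(\mathbb E[Y_{s+\delta}\mid\mathcal K_s]-Y_s\big)\longrightarrow\beta^j_s:=\beta_s-\int_{E_j}V_s(e)\nu(de)\quad\text{in $m$-measure on }K.$$

*(ii) Let $K_j$ be elementary sets with $m(K_j\cap\{\sigma\neq0\})\to0$. Then $\mathsf M_{\mathcal G(K_j,j)}(\xi)\to0$ for every integrable $\mathcal F_T$-measurable $\xi$.*

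*Proof.* (i) Let $(t_0,t_1]\times G$ be a rectangle of $K$, and let $t_0<s<t_1-\delta$. On $G\in\mathcal K_s$ we have
$$\int_s^{s+\delta}Z\,dB=\int_s^{s+\delta}Z\mathbf 1_\Lambda\,d\hat B.$$
Hence on $G$ this integral has zero conditional expectation. The same is true of the integral of $V$ against $\tilde N|_{E\setminus E_j}$.

The integral of $V$ against $N|_{E_j}$ vanishes on the event $\{N((s,s+\delta]\times E_j)=0\}$. This event belongs to $\mathcal G$ and has probability $e^{-\delta\nu(E_j)}\to1$.

What remains is $\int_s^{s+\delta}\beta_r^j\,dr$ and the increment of the singular part $F^\perp$ of $Y$. Translations are continuous in $L^1(m)$, so
$$\delta^{-1}\mathbb E\Big[\int_s^{s+\delta}\beta_r^j\,dr\,\Big|\,\mathcal K_s\Big]\to\beta^j_s\quad\text{in }L^1(m).$$

For the singular part, let $\eta>0$. Choose an elementary set $O$ with $m(O^c)<\eta$ and $\mathbb E\int\mathbf 1_O|dF^\perp|<\eta$. Let $I_\delta$ be the set of times $s$ for which $[s,s+\delta]$ contains no endpoint of a rectangle of $O$. For $s\in I_\delta$, the indicator $\mathbf 1_O$ is constant on $[s,s+\delta]$ and $\mathcal F_s$-measurable. Therefore
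$$\int_{I_\delta}\mathbb E\Big[\mathbf 1_O(s)\,\delta^{-1}\mathbb E\big[|F^\perp_{s+\delta}-F^\perp_s|\mid\mathcal K_s\big]\Big]ds\le\eta .$$
The complement of $I_\delta$ has length tending to zero, and $\eta$ is arbitrary. So the singular contribution tends to zero in measure.

(ii) Write $\mathcal G^j=\mathcal G(K_j,j)$, and let $\bar B^j$ be the corresponding Brownian motion. By Lemma 3.2(i), it suffices to prove that $\mathbb E[\xi\mid\mathcal G^j]\to\xi$ in $L^1$. By (F), the linear span of the variables
$$\xi=\zeta\,\phi\big(B_{s_1},\dots,B_{s_k},N(\Delta_1),\dots,N(\Delta_k)\big)$$
is dense in $L^1(\mathcal F_T)$. Here $\zeta$ is bounded and $\mathcal F_0$-measurable, $\phi$ is bounded and Lipschitz, and $\Delta_i\subset(0,T]\times E_{j_0}$ for some $j_0$.

For $j\ge j_0$, replacing $B$ by $\bar B^j$ in such a variable makes it $\mathcal G^j$-measurable. The error tends to zero in $L^1$, because $\mathbb E|\bar B^j_s-B_s|^2\le2d\,m(K_j\cap\{\sigma\ne0\})$. ∎

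### 3.3 Proof of Theorem 3.1

We may assume that $g$ is 1-Lipschitz. By Lemma 2.1 applied to $-g$, Lemma 3.3(i) applies to both $X$ and $g(X)$. Denote the two limits by $b^j$ and $\beta^j$. Write $x=X_{s-}$, and for $p\in\partial g(x)$ put
$$\alpha^j_s(p)=\beta^j_s-p\cdot b^j_s=\beta_s-p\cdot b_s-\int_{E_j}\big[g(x+\gamma_s)-g(x)-p\cdot\gamma_s\big]d\nu .$$
As $j\to\infty$, this decreases to some $\alpha_s(p)\in[-\infty,\infty)$. We must show that $\alpha_s\equiv0$ on $\partial g(x)$, a.e. on $\{\sigma=0\}$. Recall that $g'(x;y)=\max_{p\in\partial g(x)}p\cdot y$.

*Step 1: $\alpha_s\ge0$ on $\partial g(x)$, a.e.* Take $K=(0,T]\times\Omega$. By Jensen's inequality,
$$\mathbb E[g(X_{s+\delta})\mid\mathcal K_s]\ge g(\mathbb E[X_{s+\delta}\mid\mathcal K_s]).$$
Lemma 3.3(i) then gives $\beta^j_s\ge g'(x;b^j_s)$ a.e., for every $j$. Let $j\to\infty$.

*Step 2: a claim and its localization.* Fix a Borel selection $\pi(y)\in\partial g(y)$ and a vector $c\in\mathbb R^n$. Define the predictable processes
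$$\kappa^j_s=\min_{p\in\partial g(x)}\big\{\alpha^j_s(p)+c\cdot(p-\pi(x))\big\}=\beta^j_s-c\cdot\pi(x)-g'(x;b^j_s-c),$$
and let $\kappa=\inf_j\kappa^j$. We claim that
$$\kappa\le0\quad\text{a.e. on }\{\sigma=0\}. \tag{3.3}$$

Suppose not. Then $\{\sigma=0,\ \kappa>2a\}$ has positive measure for some $a>0$. Fix $0<\eta<\min\{1/4,\ a/(128n)\}$. There are a vector $b_0$ and a predictable subset $\Theta$ of this set such that $m(\Theta)>0$, $|b-b_0|\le\eta$ on $\Theta$, and $dF^\perp$ does not charge $\Theta$.

The finite measure
$$\varrho(R)=\mathbb E\int\mathbf 1_R\,|dF_s-b_0\,ds|+m(R\setminus\Theta)$$
satisfies $\varrho(\Theta)<2\eta\,m(\Theta)$. Approximating $\Theta$ in the measure $m+\varrho$, we find an elementary set with the same strict inequality. One of its rectangles $R=(t_0,t_1]\times G$ then satisfies $\varrho(R)<2\eta\,m(R)$.

Replace $[0,T]$ by $[t_0,t_1]$ and $\mathbb P$ by $\mathbb P(\cdot\mid G)$. This preserves (F) and the coefficients. We may thus assume that
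$$m(\Theta)\ge T/2,\qquad\mathbb E\int_0^T|dF_s-b_0\,ds|\le2\eta T. \tag{3.4}$$

*Step 3: proof of the claim.* Choose elementary sets $K_j$ with $m(K_j\triangle\Theta)\to0$. Fix $j$, and use the $\sigma$-fields $\mathcal G=\mathcal G(K_j,j)$ and $\mathcal K_s$ of Subsection 3.2. Put
$$D^\delta_s=\mathbb E[g(X_{s+\delta}-\delta c)\mid\mathcal K_s]-g\big(\mathbb E[X_{s+\delta}\mid\mathcal K_s]-\delta c\big).$$
By convexity, $g(X_{s+\delta}-\delta c)\ge g(X_{s+\delta})-\delta\,c\cdot\pi(X_{s+\delta})$. Since $\pi$ is bounded, $\pi(X_{s+\delta})\to\pi(X_s)$ in $L^1(m)$. Lemma 3.3(i) therefore gives $D^\delta_s/\delta\ge\kappa^j_s+o(1)$, where $o(1)\to0$ in measure on $K_j$. As $\kappa^j>2a$ on $\Theta$,
$$\liminf_{\delta\to0}m(D^\delta>a\delta)\ge m(\Theta\cap K_j). \tag{3.5}$$

Next apply Lemma 3.2(iii) to the function $g(\cdot-\delta c)$:
$$\mathsf M_{\mathcal G}(X_{s+\delta})\ge\mathsf M_{\mathcal G}(\mathbb E[X_{s+\delta}\mid\mathcal K_s])+\frac{a\delta}{16n}\mathbb P(D^\delta_s>a\delta)^2 .$$
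The martingale part of $X$ is an $(\mathcal H_s)$-martingale. Hence parts (ii) and (i) of the same lemma yield
$$\mathsf M_{\mathcal G}(\mathbb E[X_{s+\delta}\mid\mathcal K_s])\ge\mathsf M_{\mathcal G}(\mathbb E[X_{s+\delta}\mid\mathcal H_s])\ge\mathsf M_{\mathcal G}(X_s)-\mathbb E|F_{s+\delta}-F_s-\delta b_0| .$$
Combine these inequalities, integrate over $s\in[0,T-\delta]$, and divide by $\delta$. Using $\mathsf M_{\mathcal G}\ge0$, (3.4) and the Cauchy–Schwarz inequality, we obtain
$$\frac a{16nT}\,m(D^\delta>a\delta)^2\le\frac1\delta\int_{T-\delta}^T\mathsf M_{\mathcal G}(X_s)\,ds+2\eta T .$$
The process $X$ is continuous in $L^1$. Letting $\delta\to0$ and using (3.5), we get
$$\frac a{16nT}\,m(\Theta\cap K_j)^2\le\mathsf M_{\mathcal G(K_j,j)}(X_T)+2\eta T .$$
Since $K_j\cap\{\sigma\ne0\}\subset K_j\setminus\Theta$, Lemma 3.3(ii) applies. Letting $j\to\infty$ gives $a/(64n)\le2\eta$, contrary to the choice of $\eta$. This proves (3.3).

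*Step 4: conclusion.* For $z\in\mathbb Q^n$, let $\pi_z(y)$ be the point of $\partial g(y)$ nearest to $z$. Fix a point of $\{\sigma=0\}$ at which Step 1 holds, and at which (3.3) holds for all $\pi=\pi_z$ and all $c\in\mathbb Q^n$.

By Step 1, $\alpha_s$ is a finite affine function on $\partial g(x)$. Thus, for some vector $w$,
$$\alpha_s(p)=\alpha_s(\pi_z(x))-w\cdot(p-\pi_z(x)).$$
Then (3.3) gives $\alpha_s(\pi_z(x))\le2|c-w|$ for all rational $c$, so $\alpha_s(\pi_z(x))=0$. The points $\pi_z(x)$ are dense in $\partial g(x)$, and therefore $\alpha_s\equiv0$. ∎

**Corollary 3.1 (Locality of the drift).** *Assume (F). Let $Y^i\in\mathbb I^1$ have coefficients $(\beta^i,Z^i,V^i)$, $i=1,2$. Then a.e. on $\{Y^1=Y^2\}$,*
$$Z^1=Z^2,\qquad V^1-V^2\in L^1(\nu),\qquad\beta^1-\beta^2=\int_E(V^1-V^2)\,d\nu .$$

*Proof.* Let $X=Y^1-Y^2$ have coefficients $(b,\sigma,\gamma)$. By the occupation times formula, $\sigma=0$ a.e. on $\{X=0\}$. Apply Theorem 3.1 with $g=|\cdot|$. Almost everywhere on this set, $pb+\int_E(|\gamma|-p\gamma)d\nu$ is finite and independent of $p\in[-1,1]$. Compare $p=0$ with $p=1$. ∎

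## 4 Itô's formula for semi-concave functions

### 4.1 The drift as a minimum over the superdifferential

Let $W$ be Lipschitz and semi-concave on $\mathbb R\times\mathbb R^n$. As in [20], $D^{1,2,+}_{t+,x}W(s,x)$ is the set of $(q,p,P)$ such that
$$W(s+r,x+y)\le W(s,x)+qr+p\cdot y+\tfrac12y^\top Py+o(r+|y|^2)\quad\text{as }(r,y)\to0,\ r\ge0 .$$
For $X\in\mathbb I^n$ with coefficients $(b,\sigma,\gamma)$, put
$$\mathcal L_s(q,p,P)=q+p\cdot b_s+\tfrac12\operatorname{tr}(\sigma_s\sigma_s^\top P)+\int_E\big[W(s,X_s+\gamma_s)-W(s,X_s)-p\cdot\gamma_s\big]d\nu .$$

**Theorem 4.1.** *Assume (F), and let $\beta$ be the drift of $W(s,X_s)$.*

*(i) If $\Psi\in C^2_b(\mathbb R^{1+n})$, then*
$$\beta_s=\mathcal L_s\big((\Psi_t,\Psi_x,\Psi_{xx})(s,X_s)\big)\quad\text{a.e. on }\{W(s,X_s)=\Psi(s,X_s)\}.$$

*(ii) Almost everywhere on the set where $\sigma\sigma^\top$ is zero or invertible,*
$$\beta_s=\min\big\{\mathcal L_s(q,p,P):\ (q,p,P)\in D^{1,2,+}_{t+,x}W(s,X_s)\big\}. \tag{4.1}$$
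*In particular, (4.1) holds a.e. if $n=1$, or if $X$ has no Brownian part.*

For the invertible case we need a known consequence of estimates of Krylov type [18]. We include a short proof for the class $\mathbb I^n$, in the spirit of the transport argument of Serre [24].

**Lemma 4.1.** *If $\mathcal O\subset\mathbb R^{1+n}$ is a Lebesgue-null Borel set, then $(s,X_s)\notin\mathcal O$ a.e. on $\{\det\sigma\sigma^\top>0\}$.*

*Proof.* Let $\rho_s$ be the density of $\chi_\varepsilon*\mathrm{Law}(X_s)$. Put $\phi_s=\chi_\varepsilon*\varphi_{\rho_s}$ and $w_r=1\wedge(\det\sigma_r\sigma_r^\top)^{1/n}$. The distributional Hessian of a convex function dominates its Alexandrov Hessian. So (K2) and the arithmetic–geometric mean inequality give
$$\tfrac12\operatorname{tr}(\sigma_r\sigma_r^\top D^2\phi_s)\ge c_nw_r\,\chi_\varepsilon*\rho_s^{1/n}.$$
The function $\phi_s$ is convex and 1-Lipschitz. By (2.1) and Itô's formula, for $t<s$,
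$$\mathsf M(\rho_s)-\mathsf M(\rho_t)\ge\mathbb E[\phi_s(X_s)-\phi_s(X_t)]\ge c_n\mathbb E\int_t^sw_r\,(\chi_\varepsilon*\rho_s^{1/n})(X_r)\,dr-\mathbb E\int_t^s|dF| .$$
Sum over a partition and let its mesh tend to zero. Since $s\mapsto\rho_s(x)$ is continuous, Fatou's lemma bounds
$$\mathbb E\int_0^Tw_r\,(\chi_\varepsilon*\rho_r^{1/n})(X_r)\,dr$$
uniformly in $\varepsilon\le1$.

Let $\mu_r(dx)=\mathbb E[w_r;X_r\in dx]$. Since $\chi_\varepsilon*\mu_r\le\rho_r$, the last quantity dominates $\iint(\chi_\varepsilon*\mu_r)^{1+1/n}dx\,dr$. Hence $dr\,\mu_r(dx)$ has a density in $L^{1+1/n}$. ∎

*Proof of Theorem 4.1.* Apply Lemma 2.1 to $\tilde X_s=(s,X_s)$, which belongs to $\mathbb I^{1+n}$. It gives $W(\tilde X)\in\mathbb I^1$.

(i) Compute the drift of $\Psi(\tilde X)$ by Itô's formula, and apply Corollary 3.1 to $W(\tilde X)$ and $\Psi(\tilde X)$.

(ii) *The invertible case.* By (K4) and a cutoff, there are functions $\Psi_i\in C_b^2$ such that the sets $\{W=\Psi_i\}$ cover almost all of $\mathbb R^{1+n}$. Almost every point of $\{W=\Psi_i\}$ is a density point at which $W$ has a second-order expansion. There the expansions of $W$ and $\Psi_i$ agree.

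By Lemma 4.1, $\tilde X_s$ is such a point a.e. on $\{\det\sigma\sigma^\top>0\}$. At such a point, the superdifferential consists of the triples with $q\ge W_t$, $p=W_x$ and $P\ge W_{xx}$. Thus (4.1) follows from (i).

*The case $\sigma=0$.* Let $\mathcal D$ be the first-order superdifferential of $W$ at $\tilde X_s$, in the variables $(t,x)$. It is nonempty, compact and convex.

On any open ball, $W=\Psi-g$ with $\Psi\in C_b^2$ and $g$ convex and Lipschitz on $\mathbb R^{1+n}$. Apply Theorem 3.1 to $g(\tilde X)$, Itô's formula to $\Psi(\tilde X)$, and Corollary 3.1 to $W(\tilde X)$ and $(\Psi-g)(\tilde X)$. Exhausting the space by balls, we obtain, a.e. on $\{\sigma=0\}$,
$$\beta_s=\mathcal L_s(q,p,P)\quad\text{for all }(q,p)\in\mathcal D\text{ and all }P. \tag{4.2}$$
For $(q,p)\in\mathcal D$, the triple $(q,p,2C_WI)$ belongs to $D^{1,2,+}_{t+,x}W(s,X_s)$. So the value $\beta_s$ is attained.

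Conversely, let $(q,p,P)\in D^{1,2,+}_{t+,x}W(s,X_s)$. For all $r\ge0$ and all $y$,
$$qr+p\cdot y\ge W'(\tilde X_s;(r,y))=\min_{(q',p')\in\mathcal D}(q'r+p'\cdot y).$$
By separation, $(q,p)\in\mathcal D+[0,\infty)\times\{0\}$. Hence $\mathcal L_s(q,p,P)\ge\beta_s$ by (4.2). ∎

### 4.2 Sharpness

**Example 4.1 (Assumption (F) is needed).** There is a filtered space carrying a Brownian motion $B$ and a sticky Brownian motion $X$ with $X_0=0$ [2, 8]. They satisfy
$$dX=\mathbf 1_{\{X\ne0\}}dB,\qquad d|X|=\operatorname{sgn}(X)\,dB+\mathbf 1_{\{X=0\}}ds,\qquad m(X=0)>0 .$$
On $\{X=0\}$ we have $b=\sigma=0$, whereas $|X|$ has drift one. So Theorem 3.1 and Corollary 3.1 fail in this filtration.

**Example 4.2 (The rank condition is needed).** Let $1\le k<n$ and $X=(B^1,\dots,B^k,0,\dots,0)$. We construct a Lipschitz concave $W$, independent of time, for which (4.1) fails. Put
$$c_i=2^{-i^2},\qquad \ell_i=4^{i^2},\qquad w(a)=\sum_{i\ge1}c_i\cos(\ell_ia),$$
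$$g(x,y)=\max_{|a|\le1}\{2ax-a^2+w(a)y\},\qquad W=-g(x_1,x_n).$$
For $|x_0|<1$ we have $g(x_0,0)=x_0^2$, and the maximizer is unique. Hence $g$ is differentiable at $(x_0,0)$, with gradient $(2x_0,w(x_0))$. Also, $\beta=-1$ a.e. on $\{|B^1|<1\}$.

Let $\mathcal R$ be $g$ minus its tangent plane at $(x_0,0)$. Then
$$\mathcal R(x,y)=(x-x_0)^2+\max_{|a|\le1}\{(w(a)-w(x_0))y-(x-a)^2\}.$$
Put $\theta_i=\ell_ix_0$. We have $\sum_{j<i}c_j\ell_j=o(c_i\ell_i)$ and $\sum_{j>i}c_j=o(c_i)$. Therefore, uniformly in $v$,
$$w(x_0+v/\ell_i)-w(x_0)=c_i\big[\cos(\theta_i+v)-\cos\theta_i+o(1)(1+|v|)\big].$$

Choose $\epsilon_i=\pm1$ with $\epsilon_i\cos\theta_i\ge0$, and $v_i\in(0,2\pi]$ with $\epsilon_i\cos(\theta_i+v_i)=-1$. Then $\epsilon_i\cos(\theta_i+v)\le-1+\frac12(v-v_i)^2$. With $y_i=\epsilon_i/(c_i\ell_i^2)=o(1/\ell_i)$, we obtain
$$\ell_i^2\,\mathcal R(x_0+v_i/\ell_i,\,y_i)\le v_i^2-1+o(1).$$

Consequently, every superdifferential element $(q,p,P)$ of $W$ at $(x_0,0,\dots,0)$ satisfies $(\frac12P_{11}+1)v_i^2\ge1-o(1)$. The function $W$ does not depend on $t,x_2,\dots,x_{n-1}$, so the same holds for all values of these variables. For the same reason, $q\ge0$ and $P_{jj}\ge0$ for $1<j<n$. It follows that
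$$\mathcal L_s(q,p,P)\ge-1+\frac1{4\pi^2}>\beta_s\quad\text{a.e. on }\{|B^1|<1\}.$$

## 5 Reflected BSDEs with jumps and stochastic verification

### 5.1 The reflecting process

Consider a square-integrable solution $(Y,Z,V,A)$ of the RBSDE with upper obstacle $S$:
$$Y_s=\xi+\int_s^Tf_r\,dr-(A_T-A_s)-\int_s^TZ_r\,dB_r-\int_s^T\!\!\int_EV_r(e)\tilde N(dr,de),$$
$$Y\le S,\qquad\int_0^T(S_{s-}-Y_{s-})\,dA_s=0. \tag{5.1}$$
Here $A$ is predictable and nondecreasing, with $A_0=0$, and $f_r$ is the driver evaluated along the solution. See [12, 9] for existence and uniqueness.

**Theorem 5.1.** *Assume (F). Let $S\in\mathbb I^1$ have coefficients $(\beta^S,Z^S,V^S)$ and finite variation part $F^S$. Then $A$ is continuous. Almost everywhere on $\{Y=S\}$ we have $Z=Z^S$ and $V^S-V\in L^1(\nu)$. Moreover,*
$$dA_s=\mathbf 1_{\{Y_s=S_s\}}\Big[f_s+\beta^S_s-\int_E(V^S_s-V_s)\,d\nu\Big]ds+dA^\perp_s,\qquad0\le dA^\perp\le(dF^{S,\perp})^+. \tag{5.2}$$
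*In particular, if $\nu=0$ and $F^S$ is absolutely continuous, then (1.1) holds with $\alpha\equiv1$.*

*Proof.* Put $R=S-Y\ge0$. At a predictable time the Poisson measure has no atom, so $\Delta R=-\Delta A$. If $\Delta A>0$, then $R_-=0$ by (5.1), and hence $R<0$. This is impossible, so $A$ is continuous. Thus $R\in\mathbb I^1$, with finite variation part
$$dF^R=dF^S+f\,ds-dA .$$
The measure $dA$ does not charge $\{R>0\}$. Corollary 3.1, applied to $S$ and $Y$, therefore gives the assertions on $Z$ and $V$ and the density in (5.2).

Next apply Lemma 2.1 to $-|R|=-R$, for which $C_W=0$ and $p^*(0)=0$. It gives $dF^R=\mathbf 1_{\{R_->0\}}dF^R+dC$ with $C$ nondecreasing. Hence $\mathbf 1_{\{R_-=0\}}dF^R\ge0$, that is,
$$dA\le\mathbf 1_{\{R_-=0\}}(dF^S+f\,ds).$$
Taking singular parts gives the bound on $dA^\perp$. The last assertion follows because the density of $A$ is nonnegative. ∎

**Remark 5.1.** Here too (F) is needed. In Example 4.1, put $Y=A=\int_0^\cdot\mathbf 1_{\{X=0\}}ds$, $S=Y+|X|$, $\xi=Y_T$ and $f=0$. Then (5.1) holds, and $\alpha=1/2$ in (1.1).

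We now turn to the control problem of [20]. For a predictable control $u$ with values in a compact set $U$, let
$$dX_s=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dB_s+\int_E\gamma(s,X_{s-},u_s,e)\tilde N(ds,de),\qquad X_t=x.$$
In (5.1), take
$$\xi=\Phi(X_T),\qquad S_s=h(s,X_s),\qquad f_s=f\Big(s,X_s,Y_s,Z_s,\int_E l(e)V_s(e)\nu(de),u_s\Big).$$
The cost is $J(t,x;u)=Y_t$, and the value function is $W(t,x)=\operatorname*{ess\,inf}_uJ(t,x;u)$. We assume the following.

**(H)** The functions $b,\sigma,\gamma(\cdot,e),f,h,\Phi$ are continuous and uniformly Lipschitz in $(x,y,z,v)$. The quantities $l(e)\ge0$ and $|\gamma(s,0,u,e)|$, and the Lipschitz constant of $\gamma(\cdot,e)$, are at most $C(1\wedge|e|)$. The driver is nondecreasing in $v$, and $\Phi\le h(T,\cdot)$.

**Corollary 5.1.** *Assume (F) and (H), and let $h$ be Lipschitz and semi-concave on $\mathbb R^{1+n}$. For every initial point and every control, $A$ is absolutely continuous. If $\Psi\in C_b^2$, then a.e. on $\{Y_s=h(s,X_s)=\Psi(s,X_s)\}$,*
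$$\dot A_s=f_s+\Psi_t+\Psi_x\cdot b+\tfrac12\operatorname{tr}(\sigma\sigma^\top\Psi_{xx})+\int_E\big[V_s(e)-\Psi_x\cdot\gamma(e)\big]\nu(de), \tag{5.3}$$
*where the functions are evaluated at $(s,X_s,u_s)$.*

*Proof.* By Lemma 2.1, $F^{S,\perp}$ is nonincreasing, so $A^\perp=0$. Insert Theorem 4.1(i) into (5.2). ∎

If $h$ is a minimum of finitely many $C_b^2$ functions, then (5.3) describes all of $A$. Up to sign, this covers basket puts and calls on a maximum. Substituting (5.3) into (5.1) gives the early exercise premium formula from every initial point, with no ellipticity or density assumption.

### 5.2 An exact verification identity

Write $\mathcal JW(e)=W(s,x+\gamma(s,x,u,e))-W(s,x)$, and define
$$\begin{aligned}\mathcal E(s,x,u)=\inf_{(q,p,P)\in D^{1,2,+}_{t+,x}W(s,x)}\Big\{&q+p\cdot b+\tfrac12\operatorname{tr}(\sigma\sigma^\top P)+\int_E(\mathcal JW-p\cdot\gamma)\,d\nu\\&+f\Big(s,x,W,\sigma^\top p,\int_El\,\mathcal JW\,d\nu,u\Big)\Big\}.\end{aligned}$$

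From [20] we use that $W$ is deterministic and continuous (Propositions 3.1, 3.2 and 3.4). We also use the following standard consequence of the dynamic programming principle (Proposition 3.3) and the comparison theorem.

**(DP)** For every control and $t\le s<r\le T$, we have $W(s,X_s)\le\mathcal Y_s$. Here $\mathcal Y$ solves the non-reflected BSDE on $[s,r]$ with driver $f$ and terminal value $W(r,X_r)$.

**Theorem 5.2.** *Assume (F) and (H), and the following.*

- *(a) $b,\sigma,f,h,\Phi$ are bounded, and $|\gamma|\le C(1\wedge|e|)$.*
- *(b) $W$ is Lipschitz and semi-concave on $[0,T']\times\mathbb R^n$ for each $T'<T$.*
- *(c) At each $(s,x,u)$, the matrix $\sigma\sigma^\top$ is zero or invertible.*

*Let $u$ be any control, and put $\tau=\inf\{s\ge t:Y_s=h(s,X_s)\}\wedge T$. Then $\mathcal E_s:=\mathcal E(s,X_s,u_s)\ge0$ a.e., and*
$$J(t,x;u)-W(t,x)=\mathbb E\Big[\int_t^\tau\Gamma_s\mathcal E_s\,ds+\Gamma_\tau\,(h-W)(\tau,X_\tau)\mathbf 1_{\{\tau<T\}}\ \Big|\ \mathcal F_t\Big], \tag{5.4}$$
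*where $\Gamma$ is the strictly positive process defined in (5.5) below. If $f$ does not depend on $(y,z,v)$, one can take $\Gamma\equiv1$.*

*Proof.* For $T'<T$, the restriction of $W$ to $[0,T']\times\mathbb R^n$ has the Lipschitz semi-concave extension
$$y\mapsto\inf\big\{W(y')+p\cdot(y-y')+C\big(\sqrt{1+|y-y'|^2}-1\big)\big\}.$$
Here $C$ is large, $y'$ ranges over the open strip, and $p$ ranges over the supergradients at $y'$. So Lemma 2.1 and Theorem 4.1 apply to $\bar Y_s=W(s,X_s)$ on $[t,T']$. Let $(\beta,\bar Z,\bar V)$ be its coefficients.

By Lemma 2.1, $\beta$ is bounded above on $[t,T']$ and the singular part of $\bar Y$ is nonincreasing. By (DP), $\bar Y_s+\|f\|_\infty s$ is a submartingale. Hence the singular part vanishes, and $\beta$ is bounded on $[t,T']$.

Where $\sigma\sigma^\top$ is invertible, $W$ is differentiable at $(s,X_s)$ a.e., by Lemma 4.1. So in both cases of (c), $\sigma^\top p=\bar Z_s$ for every element of the superdifferential. Theorem 4.1(ii) now gives
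$$\beta_s=\mathcal E_s-\bar f_s,$$
where $\bar f_s$ is the driver evaluated along $(\bar Y,\bar Z,\bar V)$.

By (H), there are bounded predictable processes $a,\theta,\vartheta$, with $\vartheta\ge0$, such that
$$f_s-\bar f_s=a_s(Y_s-\bar Y_s)+\theta_s\cdot(Z_s-\bar Z_s)+\vartheta_s\int_El\,(V_s-\bar V_s)\,d\nu\quad\text{a.e.}$$
Define
$$d\Gamma_s=\Gamma_{s-}\Big(a_s\,ds+\theta_s\cdot dB_s+\vartheta_s\int_El(e)\tilde N(ds,de)\Big),\qquad\Gamma_t=1. \tag{5.5}$$
This process is strictly positive and has a square-integrable supremum.

To check the sign of $\mathcal E$, apply the same linearization on $[s,s+\delta]\subset[t,T']$, with the process $\mathcal Y$ of (DP) in place of $Y$. It gives
$$0\le\mathcal Y_s-\bar Y_s=\mathbb E\Big[\int_s^{s+\delta}\Gamma^{s,\delta}_r\mathcal E_r\,dr\,\Big|\,\mathcal F_s\Big],\qquad \mathbb E\big[|\Gamma^{s,\delta}_r-1|\,\big|\,\mathcal F_s\big]\le C\sqrt\delta .$$
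Since $\mathcal E$ is bounded on $[t,T']$, dividing by $\delta$ and letting $\delta\to0$ yields $\mathcal E\ge0$ a.e.

As in Theorem 5.1, $A$ is continuous, so it is constant on $[t,\tau]$. By Itô's product rule,
$$\Gamma_s(Y_s-\bar Y_s)+\int_t^s\Gamma_r\mathcal E_r\,dr$$
is a local martingale on $[t,\tau\wedge T']$. Localize and let $T'\uparrow T$, using dominated convergence for the first term and monotone convergence for the second. Finally, $Y_\tau=h(\tau,X_\tau)$ on $\{\tau<T\}$, and $Y_T=\bar Y_T$. This proves (5.4). ∎

Both terms on the right of (5.4) are nonnegative, so a control is optimal exactly when both vanish. For any other control, they give its exact excess cost. Assumption (b) is the regularity studied in [16] and in Section 4 of [20] for finite $\nu$; it is a hypothesis here. Assumption (c) always holds for a scalar state.
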